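# The Limits of Learning Monotone k-Term DNF Under the Universal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Vitányi proved that, for each constant $k$, monotone $k$-term DNF is properly learnable in polynomial time from examples drawn according to the universal distribution $\mathbf m$. In Valiant's model the same task is NP-hard. We show that their theorem cannot be extended beyond constant $k$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Precisely, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $k(n)\le n/2$ is nondecreasing, then monotone $k(n)$-term DNF is polynomially learnable by $k(n)$-term DNF under $\mathbf m$ iff $k(n)$ is bounded. Under the same assumption, for all $a$ and $c$ there is a constant $k$ such that no polynomial time algorithm reaches error $1/n$ from $n^a$ examples, even if it may output any DNF with $k^c$ terms. This remains true for every way of choosing the examples independently of the target, including nonadaptive membership queries. Some restriction on the hypothesis is necessary. We prove, without assumptions, that a monotone hypothesis with fewer than $2^k$ terms can be learned under $\mathbf m$ in time polynomial in $n$, $2^k$ and $1/\varepsilon$.

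## 1. Introduction

M. Li and P.M.B. Vitányi [LV] introduced a variant of Valiant's learning model [V] in which examples are drawn from the universal distribution $\mathbf m$. A polynomial sample from $\mathbf m$ is likely to contain every string with a sufficiently short description. This gives the learner real additional power. Their discrete example separating the two models is monotone $k$-term DNF. Learning this class by $k$-term DNF is NP-hard in Valiant's model [PV], but under $\mathbf m$ it takes polynomial time for each fixed $k$ ([LV], Theorem 5 of the preprint version). The reason is that a maximal negative example of such a formula has at most $k$ zeros, and all strings with at most $k$ zeros occur among $n^{k+O(1)}$ examples.

This leaves two questions.

(1) Must the degree of the polynomial grow with $k$? With adaptive membership queries it need not, since monotone DNF with any number of terms is then properly learnable in polynomial time [V]. Nor is there a shortage of information: by Occam's Razor, $O(kn/\varepsilon)$ examples suffice if time is unlimited.

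(2) Does it help to allow more than $k$ terms in the hypothesis?

In their concluding section, Li and Vitányi propose monotone DNF in general as a candidate for learning under $\mathbf m$, and point to the relation with query learning as a subject left untreated.

### 1.1. The Results and the Approach

Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. We show that the answer to (1) is yes. No fixed polynomial number of examples suffices for all constants $k$, whatever polynomial running time is allowed. Consequently, proper learning fails for every nondecreasing unbounded number of terms $k(n)\le n/2$, however slowly it grows. As for (2), under the same assumption $k^c$ terms do not help, for any constant $c$. On the other hand, $2^k$ terms do help, unconditionally. In particular, monotone $O(\log n)$-term DNF is polynomially learnable under $\mathbf m$ by larger monotone formulae.

Subsequent work on the model has supplied further positive results. Castro and Balcázar [CB] learn simple decision lists, and Parekh and Honavar [PH] learn automata of logarithmic Kolmogorov complexity. Denis, D'Halluin and Gilleron [DDG] learn DNF in a different model, where $\mathbf m$ is conditioned on the target.

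The known lower bounds for DNF do not settle (1). Those of [PV, ABFKP, KS], and Bshouty's bounds for monotone classes [B], give the learner labels only on the support of a distribution chosen by the reduction. Feldman [Fel] allows membership queries, but his targets are not monotone and have a growing number of terms. Bary-Weisberg, Daniely and Shalev-Shwartz [BDS] treat queries close to sample points. The cover-free family bounds for nonadaptive queries (see [ABM]) concern exact identification and are information theoretic, whereas the obstacle in (1) has to be computational.

The difficulty is that a reduction must label whatever strings $\mathbf m$ produces, without knowing the solution of the NP-hard instance. These labels must agree with a formula that has a constant number of terms. By the theorem of [LV], a polynomial number of correct labels can reveal that formula completely. We deal with this in three steps.

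First, we arrange the relevant variables in an array and hide them among decoys, using a random quadratic function. The zeros of any example that avoids the decoys then lie on a few lines of the array. It is essential that the number of lines does not depend on the dimension of the array.

Second, we encode the NP-hard instance in an array of much larger dimension. On any few lines, the labels can be computed without knowing a solution.

Third, we use many layers of this encoding. Some additional terms are needed to make the computed labels correct, but any one example requires them in only a few layers. Their cost is then negligible against the gap between satisfiable and unsatisfiable instances.

Several ingredients are borrowed. The second step adapts Feige's use of many provers, no two of which can agree, together with random partitions [Fei]. Our provers each see all coordinates but one, as in [CFL]. Enlarging a gap by products is standard, and is used for DNF in [ABFKP].

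### 1.2. Basics

Write $[n]=\{1,\dots,n\}$. A *term* is a product of literals, and a *$k$-term DNF* is a sum of at most $k$ terms. It is *monotone* if no variable is negated.

(1) A nonnegative function on $\{0,1\}^*$ is *enumerable* if it can be computably approximated from below. The universal distribution $\mathbf m$ is enumerable and has sum at most 1, and every function with these two properties is $O(\mathbf m)$. Put
$$W_n=\sum_{x\in\{0,1\}^n}\mathbf m(x),\qquad \mathbf m_n(x)=\mathbf m(x)/W_n\quad (x\in\{0,1\}^n).$$
Universality gives $W_n=\Omega(n^{-2})$. It also gives $\mathbf m(x)\ge s^{-O(1)}$ whenever a fixed program computes $x$ from $O(\log s)$ bits.

(2) An algorithm *learns $C$ by $C'$ under* $\mathbf m$ if the following holds for every $f\in C$ on $n$ variables. Given $n,\varepsilon,\delta$ and examples $(x,f(x))$ with $x$ drawn from $\mathbf m_n$, it outputs with probability at least $1-\delta$ a hypothesis $H\in C'$ such that $\mathbf m_n\{x:H(x)\ne f(x)\}\le\varepsilon$. It learns *polynomially* if its time is polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the size of $f$. It learns *properly* if $C'=C$.

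The first lemma is a standard argument; compare [LV1].

**Lemma 1.** *If a set $S_n\subseteq\{0,1\}^n$ can be computed from $n$, then $\mathbf m_n(x)=\Omega(1/|S_n|)$ for all $n$ and all $x\in S_n$.*

**Proof.** Give each $x\in S_n$ the weight $W_n/|S_n|$, and all other strings weight 0. This function is enumerable and has sum at most 1. Hence it is $O(\mathbf m)$. □

We need the following consequence of the PCP theorem [AS, ALMSS] and Raz's parallel repetition theorem [R]. It is obtained by taking a sufficiently high constant power of the clause–variable game.

**Projection Game Theorem.** *For every $\eta>0$ there are finite sets $\Sigma,\Gamma$, a polynomial $v$, and an algorithm with the following properties. Given $N$ and a 3CNF formula $\varphi$ of length at most $N$, it computes in time polynomial in $N$ a nonempty set of edges $E\subseteq V\times V$, where $V=[v(N)]$, and maps $\pi_e:\Sigma\to\Gamma$ for $e\in E$.*

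*(i) If $\varphi$ is satisfiable, there are $\sigma:V\to\Sigma$ and $\tau:V\to\Gamma$ such that $\pi_e(\sigma(z))=\tau(z')$ for all $e=(z,z')\in E$.*

*(ii) Suppose $\varphi$ is unsatisfiable. Let $h\ge1$, and let $\sigma:V^h\to\Sigma^h$ and $\tau:V^h\to\Gamma^h$ be arbitrary. For independent uniform edges $e_l=(z_l,z'_l)$, $l\in[h]$,*
$$\Pr\big[\,\pi_{e_l}(\sigma(z_1,\dots,z_h)_l)=\tau(z'_1,\dots,z'_h)_l\ \text{ for all } l\,\big]\le\eta^h .$$

### 1.3. Outline of the Paper

In Section 2 we show how to confine the informative examples to a few lines of an array. In Section 3 we give the reduction, and prove the lower bound for every learner whose examples are independent of the target. In Section 4 we derive the two lower bounds for $\mathbf m$, and give the learning algorithm with $2^k$ terms.

## 2. Confining Examples to a Few Lines

**Notation.** Fix an integer $D\ge2$, and put
$$M=D^2,\qquad b=M^{2M^2}. \tag{1}$$
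Let $A_0,\dots,A_d$ be disjoint finite alphabets with union $A$. The elements $w=(w_0,\dots,w_d)$ of the *array* $\mathcal A=A_0\times\dots\times A_d$ are called *cells*. A *line in direction $i$* consists of all cells that agree with a given cell outside coordinate $i$.

**Definition.** A set of cells is *thin* if it can be covered by at most $b$ lines.

Note that $b$ does not depend on $d$. Fix an integer $\kappa\ge1$ and a prime power $q$ such that
$$q>3M|A|^{2M},\qquad q\ge(d+1)(|\mathcal A|+1)^{\kappa}. \tag{2}$$

We need an injective map $u:A\to GF(q)^D$ with the following property. For any $2M$ distinct letters $\alpha_1,\dots,\alpha_M,\alpha'_1,\dots,\alpha'_M$,
$$u(\alpha_1)\otimes u(\alpha'_1),\ \dots,\ u(\alpha_M)\otimes u(\alpha'_M)\quad\text{are linearly independent.} \tag{3}$$
The determinant of these $M$ vectors is a polynomial of degree $2M$ in the entries of $u$. It is not the zero polynomial, as one sees by substituting the $D^2$ pairs of unit vectors. By the Schwartz–Zippel bound, a random $u$ violates (3) or injectivity with probability at most $(2M|A|^{2M}+|A|^2)/q<1$. Let $u$ be the lexicographically first suitable map.

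For a cell $w$, let $\Phi(w)$ be the concatenation of all vectors $u(w_i)$ and all vectors $u(w_i)\otimes u(w_j)$ with $i<j$.

**Lemma 2.** *If a set $Y$ of cells is not thin, then $\Phi(Y)$ spans a space of dimension at least $M$.*

**Proof.** Assume that the dimension is less than $M$. We show that $Y$ is thin.

*Claim 1.* Let $h\ge2$, and let $I$ be a set of coordinates. If $h^M$ cells of $Y$ have pairwise different restrictions to $I$, then some coordinate in $I$ takes at least $h$ values on these cells.

*Proof.* The vectors $(u(w_i))_{i\in I}$ of these cells are distinct, and span a space of dimension less than $M$. The projection of this space onto some set of fewer than $M$ scalar positions is injective. So fewer than $M$ coordinates of $I$ already distinguish the cells. If each took fewer than $h$ values, there would be fewer than $h^M$ cells. □

Call a set of cells *scattered* if any two of them differ in at least two coordinates.

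*Claim 2.* Every scattered subset of $Y$ has fewer than $\sqrt b=(M^M)^M$ cells.

*Proof.* Otherwise Claim 1 gives $M^M$ cells of the subset with distinct letters in some coordinate $i$. Being scattered, these cells are also pairwise different outside coordinate $i$. By Claim 1 again, $M$ of them have distinct letters in some coordinate $j\ne i$. By (3), their images under $\Phi$ are linearly independent, a contradiction. □

Let $Y_0$ be a maximal scattered subset of $Y$. Every cell of $Y$ lies on a line through some $y\in Y_0$. Fix such a $y$, and consider the lines through $y$ that contain another cell of $Y$. Choosing one such cell on each line gives a scattered set, so there are fewer than $\sqrt b$ of these lines. If there are none, take one arbitrary line through $y$. Doing this for every $y\in Y_0$ covers $Y$ by at most $b$ lines. □

We now pass to Boolean strings of length
$$n=q^{2D+4}.$$
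There is a variable $x_{w,\rho}$ for each cell $w$ and each $\rho\in GF(q)$. These are at most $q^2$ variables, and the remaining ones are padding. For a string $x$, let $Y(x)$ be the set of cells $w$ such that $x_{w,\rho}=0$ for some $\rho$.

A linear form $\ell$ on the space containing the vectors $\Phi(w)$ singles out one variable in each cell. We call $x_{w,\ell(\Phi(w))}$ the *live variable* of $w$. A string *fits* $\ell$ if all its zeros are at live variables. For every set $Y$ of cells there is exactly one string $x$ that fits $\ell$ and has $Y(x)=Y$. We denote it by $x^Y$.

**Lemma 3.** *(i) If $Y(x)$ is not thin, then $x$ fits a uniformly random $\ell$ with probability at most $q^{-M}$.*

*(ii) There is a set $S\subseteq\{0,1\}^n$ with $|S|\le\sqrt n$, computable from $\mathcal A,D,\kappa,q$, with the following property. For every $\ell$, and every set $Y$ of at most $\kappa$ cells on one line, $x^Y\in S$.*

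**Proof.** (i) By Lemma 2, $Y(x)$ contains $M$ cells $w$ whose vectors $\Phi(w)$ are linearly independent. The $M$ values $\ell(\Phi(w))$ are independent and uniform. For $x$ to fit $\ell$, each must equal a value prescribed by $x$.

(ii) Choose a direction $i$, a set $Y$ of at most $\kappa$ cells on a line in direction $i$, and an affine function $\psi:GF(q)^D\to GF(q)$. Form the string whose zeros are at the variables $x_{w,\psi(u(w_i))}$, $w\in Y$. Let $S$ consist of all such strings. By (2),
$$|S|\le(d+1)(|\mathcal A|+1)^\kappa q^{D+1}\le q^{D+2}=\sqrt n .$$
Along a line in direction $i$, each entry of $\Phi(w)$ is an affine function of $u(w_i)$. Hence so is $\ell(\Phi(w))$, and $x^Y\in S$. □

## 3. Examples Chosen Independently of the Target

**Definition.** An *oblivious learner of degree $a$* specifies, for each $n$, a probability distribution on pairs consisting of a list and a Boolean circuit. The list has at most $n^a$ strings from $\{0,1\}^n$. The circuit has size bounded by a polynomial in $n$, of arbitrary degree. To learn $f$, one draws a pair and feeds the values of $f$ on the list to the circuit, which outputs a hypothesis.

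The distribution need not be computable. A polynomial time algorithm that draws at most $n^a$ examples from $\mathbf m_n$ gives an oblivious learner of degree $a$: draw the examples and coin flips in advance, and wire them into a circuit. The same applies to any other source of examples that is independent of the target, and to nonadaptive membership queries.

**Theorem 1.** *For all positive integers $a,c$ there are a constant $k$ and a computable sequence of sets $S_n\subseteq\{0,1\}^n$, with $|S_n|\le\sqrt n$, such that the following holds. Suppose that, for all large $n$ and every monotone $k$-term DNF $f$ on $n$ variables, an oblivious learner of degree $a$ outputs with probability at least $2/3$ a $k^c$-term DNF that agrees with $f$ on $S_n$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proof occupies this section.

### 3.1. The Construction

**Constants.** Put $D=2a+4$, and define $M$ and $b$ by (1). Put
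$$p=b+1,\qquad \gamma=p^{-(c+1)}.$$
Choose $d\ge2$ such that
$$(1-p^{-b})^d\le\gamma^2. \tag{4}$$
Put
$$\xi=(\gamma/2)^{2d^2},\qquad L=\lceil b/\xi\rceil,\qquad \eta=\xi/b^2 .$$
Take $\Sigma$ and $\Gamma$ from the Projection Game Theorem for this $\eta$, and put
$$R=p\,L^b\,(|\Sigma|+|\Gamma|)^{bd^2}.$$
For a positive multiple $t$ of $2d^2$, put
$$k=p^t(1+tR^d)^b,\qquad \mu=(d^2+1)\gamma^t,\qquad \kappa=\max(t,R).$$
Since $2\mu k^c=2(d^2+1)p^{-t}(1+tR^d)^{bc}$, we can fix $t$ so large that
$$2\mu k^c<1,\qquad dt\ln R+2\le 2^t/3. \tag{5}$$
As $L\ge2/\gamma$, we also have
$$\mu L^t\ge2^t. \tag{6}$$
All these constants depend only on $a$ and $c$.

**The array.** Let $N\ge2$ be a power of two, and let $V=[v(N)]$. Take $A_0=[t]$. For $i\in[d]$, a letter of $A_i$ consists of

- a vertex $z_{ij}^\beta\in V$ for each $j\in[d]\setminus\{i\}$ and each $\beta\in[t]$;
- a *tag* $y_i^\beta\in[L]$ for each $\beta\in[t]$.

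We regard these alphabets as disjoint. Write a cell as $(\beta,P)$, with $P\in A_1\times\dots\times A_d$, and call $\beta$ its *layer*. A line in direction $i\ge1$ lies inside one layer. A line in direction 0 has one cell in each layer.

The array has size polynomial in $N$. So we can satisfy (2) by taking for $q$ a fixed power of $N$. Then $n=q^{2D+4}$ is also a fixed power of $N$. For such $n$, let $S_n$ be the set of Lemma 3(ii). For all other $n$, let $S_n$ be empty. Nothing so far depends on a formula.

**Valid cells.** Now let $\varphi$ be a 3CNF formula of length at most $N$, with game $(E,(\pi_e))$. For $1\le j<j'\le d$, write
$$e_{jj'}^\beta=(z_{jj'}^\beta,\ z_{j'j}^\beta).$$
Thus letter $j$ holds the left vertex of this pair, and letter $j'$ holds the right vertex. Call $P$ *valid* if all the pairs $e_{jj'}^\beta$, for all $\beta$, belong to $E$. In that case the cells $(\beta,P)$ are also called valid. Let $\mathcal P$ be the set of valid $P$. For $P$ uniform in $\mathcal P$, all edges $e_{jj'}^\beta$ and all tags are independent and uniform.

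**Guesses and tests.** Let $\Lambda$ be the set of vectors over $\Gamma$ indexed by the pairs $j<j'$ in $[d]$. For each cell $w$, choose independently a uniformly random *table* $g_w:\Lambda\to[p]$. The elements of $[p]$ are called *colors*.

Let $i\in[d]$. A *guess in direction $i$* is a vector $\theta=(\theta_{jj'})_{j<j'}$, where $\theta_{jj'}\in\Sigma$ if $j'=i$, and $\theta_{jj'}\in\Gamma$ otherwise. Its *value* $\theta[w]\in\Lambda$ at a valid cell $w=(\beta,P)$ is given by
$$\theta[w]_{jj'}=\begin{cases}\pi_{e_{jj'}^\beta}(\theta_{jj'})&\text{if } j'=i,\\ \theta_{jj'}&\text{otherwise.}\end{cases}$$

A *test in direction $i$* consists of a list of $b$ guesses in direction $i$, a list of $b$ tags, and a color $s$. Repetitions are allowed. There are at most $R$ tests in each direction. A valid cell $w=(\beta,P)$ *meets* the test if

- $y_i^\beta$ is not among the tags of the test, and
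- $g_w(\theta[w])=s$ for every guess $\theta$ of the test.

A set of valid cells in one layer is *full* if, for some $i\in[d]$, every test in direction $i$ is met by a cell of the set. A subset of a set that is not full is not full. A single cell is never full, since a test may list its tag.

**The labels.** Given a linear form $\ell$ and the tables, define $F(x)=1$ iff

1. $x$ fits $\ell$,
2. all cells of $Y(x)$ are valid, and
3. in no layer do the cells of $Y(x)$ form a full set.

Given $\varphi$, $u$, $\ell$ and the tables, $F$ can be evaluated in time polynomial in $N$.

### 3.2. Satisfiable Formulae

**Lemma 4.** *Let $\varphi$ be satisfiable. For every $\ell$ and every choice of tables, there is a monotone $k$-term DNF $f$ such that $f(x)=F(x)$ whenever $Y(x)$ is thin or $x$ does not fit $\ell$.*

**Proof.** Let $\sigma,\tau$ satisfy all edges of the game. For a valid cell $w=(\beta,P)$, define $\lambda(w)\in\Lambda$ by $\lambda(w)_{jj'}=\tau(z_{j'j}^\beta)$. Call $g_w(\lambda(w))$ the *color of* $w$.

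For a line in direction $i\ge1$ in layer $\beta$, define its *true guess* by
$$\theta_{jj'}=\begin{cases}\sigma(z_{jj'}^\beta)&\text{if } j'=i,\\ \tau(z_{j'j}^\beta)&\text{otherwise.}\end{cases}$$
The first case reads letter $j\ne i$, and the second reads letter $j'\ne i$. So the true guess depends only on the line. Since $\sigma,\tau$ satisfy all edges, $\theta[w]=\lambda(w)$ at every valid cell $w$ of the line.

*Claim.* If a set $Y$ of valid cells in layer $\beta$ is thin and full, then it contains a cell of every color.

*Proof.* Let $Y$ meet all tests in direction $i$, and let $s$ be a color. Cover $Y$ by at most $b$ lines, each of which intersects $Y$. Form a test in direction $i$ with color $s$ as follows. For each covering line in direction $i$, include its true guess. On each other covering line the $i$th letter is constant; include its tag $y_i^\beta$. Complete both lists arbitrarily.

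Some $w\in Y$ meets this test. Because of the tags, $w$ lies on a covering line in direction $i$. The true guess of that line is in the test, so $g_w(\lambda(w))=s$. □

Consider two kinds of sets of valid cells in a layer.

(a) Choose a color, and take all valid cells of the layer that have a different color.

(b) Choose one test in each direction $i\in[d]$, and take all valid cells of the layer that meet none of these $d$ tests.

A set of kind (b) is not full. Conversely, every set of valid cells in the layer that is not full is contained in a set of kind (b).

Call $U$ *admissible* if it is the union of one set of kind (a) or (b) from each layer, with kind (b) used in at most $b$ layers. The number of admissible sets is at most
$$p^t\sum_{j=0}^b\binom tjR^{dj}\le p^t(1+tR^d)^b=k .$$
Let $T_U$ be the product of all $n$ variables except the live variables of the cells in $U$. Then $T_U(x)=1$ iff $x$ fits $\ell$ and $Y(x)\subseteq U$. Let $f$ be the sum of the terms $T_U$ over all admissible $U$.

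If $x$ does not fit $\ell$, or if $Y(x)$ has an invalid cell, then $f(x)=F(x)=0$. So assume that $x$ fits $\ell$, and that $Y(x)$ is thin and consists of valid cells. Let $Y_\beta$ be the part of $Y(x)$ in layer $\beta$.

Suppose $F(x)=0$. Then some $Y_\beta$ is full. It lies in no set of kind (b), and by the Claim it lies in no set of kind (a). Hence $f(x)=0$.

Suppose $F(x)=1$. Cover $Y(x)$ by at most $b$ lines. At most $b$ layers contain a covering line of direction $i\ge1$. In these layers $Y_\beta$ lies in a set of kind (b), because it is not full. In each other layer $Y_\beta$ is covered by lines in direction 0, so $|Y_\beta|\le b<p$. It therefore misses a color, and lies in a set of kind (a). Hence $Y(x)$ lies in an admissible set, and $f(x)=1$. □

### 3.3. Unsatisfiable Formulae

**Definition.** A *plan* assigns a test in direction $i$ to each line in direction $i$ that contains a valid cell, for all $i\in[d]$. Given a plan and $P\in\mathcal P$, let $Q(\beta,i,P)$ be the test assigned to the line through $(\beta,P)$ in direction $i$. We say that $P$ *survives* the plan if, for all $\beta$ and $i$, the cell $(\beta,P)$ does not meet $Q(\beta,i,P)$.

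The point of the definition is that $Q(\beta,i,P)$ does not depend on the $i$th letter of $P$. Note also that the set of plans does not depend on the tables.

**Lemma 5.** *Let $\varphi$ be unsatisfiable. With probability at least $3/4$ over the tables, every plan has fewer than $2\mu|\mathcal P|$ survivors.*

**Proof.** Fix a plan. Call layer $\beta$ *bad* for $P$ if one of the following *causes* occurs.

- Cause $i$, for $i\in[d]$: the tag $y_i^\beta$ is among the tags of $Q(\beta,i,P)$.
- Cause $(i,j)$, for $1\le i<j\le d$: some guess of $Q(\beta,i,P)$ and some guess of $Q(\beta,j,P)$ have the same value at $(\beta,P)$.

There are at most $d^2$ causes, and none involves the tables.

*Claim 1.* Fix a cause and a set $B$ of $h$ layers. For $P$ uniform in $\mathcal P$, the cause occurs in all layers of $B$ with probability at most $\xi^h$.

*Proof.* For cause $i$, condition on all letters of $P$ except the $i$th. This fixes the tests $Q(\beta,i,P)$, while the tags $y_i^\beta$ remain independent and uniform. The probability is at most $(b/L)^h\le\xi^h$.

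For cause $(i,j)$, condition on all tags, and on all edges except the $h$ edges $e_{ij}^\beta$ with $\beta\in B$. These $h$ edges remain independent and uniform in $E$. For each $\beta\in B$, select a position in the list of guesses of $Q(\beta,i,P)$, and one in that of $Q(\beta,j,P)$. There are $b^{2h}$ selections. Fix one, and let $\theta^\beta$ and $\bar\theta^\beta$ be the selected guesses in directions $i$ and $j$ respectively. If their values at $(\beta,P)$ agree, then comparing the components indexed by $(i,j)$ gives
$$\pi_{e_{ij}^\beta}\big(\bar\theta^\beta_{ij}\big)=\theta^\beta_{ij}. \tag{7}$$

The right vertices of the $h$ edges belong to letter $j$, on which the guesses $\bar\theta^\beta$ do not depend. So $(\bar\theta^\beta_{ij})_{\beta\in B}\in\Sigma^h$ is a function of the left vertices alone. The left vertices belong to letter $i$, so in the same way $(\theta^\beta_{ij})_{\beta\in B}\in\Gamma^h$ is a function of the right vertices alone. By part (ii) of the Projection Game Theorem, (7) holds for all $\beta\in B$ with probability at most $\eta^h$. Summing over the selections gives $b^{2h}\eta^h=\xi^h$. □

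*Claim 2.* Over the choice of tables, the expected number of survivors of the plan is at most $\mu|\mathcal P|$.

*Proof.* Put $h=t/(2d^2)$. If at least $t/2$ layers are bad for $P$, then one cause occurs in at least $h$ layers. By Claim 1, the fraction of such $P$ is at most
$$d^2\,2^t\,\xi^{h}=d^2\gamma^t .$$

Take any other $P$, and a layer $\beta$ that is not bad for it. None of the $d$ tests $Q(\beta,i,P)$ excludes the cell $(\beta,P)$ by its tag. These tests inspect pairwise disjoint sets of at most $b$ entries of the table of this cell. So the cell meets them independently, each with probability at least $p^{-b}$. By (4), it meets none of them with probability at most $\gamma^2$. There are at least $t/2$ such layers, and their tables are independent. Hence $P$ survives with probability at most $\gamma^t$.

The expected fraction of survivors is therefore at most $d^2\gamma^t+\gamma^t=\mu$. □

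Different $P$ use different tables, so for a fixed plan they survive independently. By the Chernoff bound, the plan has at least $2\mu|\mathcal P|$ survivors with probability at most $\exp(-\mu|\mathcal P|/3)$.

It remains to count plans. If a line in direction $i\ge1$ contains a valid cell, then it contains at least $L^t$ valid cells, obtained by varying the tags in letter $i$. So $|\mathcal P|\ge L^t$, and there are at most $dt|\mathcal P|/L^t$ such lines. Each is assigned one of at most $R$ tests. By (5) and (6), the probability that some plan has at least $2\mu|\mathcal P|$ survivors is at most
$$\exp\Big(\frac{|\mathcal P|}{L^t}\Big(dt\ln R-\frac{\mu L^t}{3}\Big)\Big)\le\exp(-2)<\frac14 .\qquad\square$$

**Lemma 6.** *Suppose that every plan has fewer than $2\mu|\mathcal P|$ survivors. Then, for every $\ell$, each DNF that agrees with $F$ on $S_n$ has more than $k^c$ terms.*

**Proof.** For $P\in\mathcal P$, write $x^P$ for the string $x^Y$ with $Y=\{(\beta,P):\beta\in[t]\}$. This $Y$ is a line with $t\le\kappa$ cells, so $x^P\in S_n$. It has only one cell in each layer, so $F(x^P)=1$. Thus the DNF accepts every $x^P$. We show that each of its terms $T$ accepts fewer than $2\mu|\mathcal P|$ of these strings.

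The strings $x^P$ have pairwise disjoint sets of zeros. So if $T$ contains a negated variable, it accepts at most one of them, and $1<2\mu|\mathcal P|$ by (6).

Let $T$ be monotone, and let $U$ be the set of valid cells whose live variable does not occur in $T$. Consider a line in direction $i\ge1$, and suppose that the cells of $U$ on this line meet every test in direction $i$. Choose one such cell for each test. This gives a full set $Y\subseteq U$ of at most $R\le\kappa$ cells on one line. Then $x^Y\in S_n$ and $F(x^Y)=0$, but $T(x^Y)=1$. This contradicts agreement with $F$ on $S_n$.

Hence each line in direction $i\ge1$ has a test in direction $i$ that no cell of $U$ on the line meets. These tests define a plan. If $T$ accepts $x^P$, then all cells $(\beta,P)$ are in $U$, so $P$ survives this plan. This gives the required bound for $T$.

The DNF therefore has at least $1/(2\mu)$ terms, which exceeds $k^c$ by (5). □

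### 3.4. The Reduction

**Proof of Theorem 1.** Given the oblivious learner, we decide satisfiability of formulae $\varphi$ of length at most $N$, for large $N$, as follows.

**Decision Algorithm.**

(1) Draw a list and a circuit from the learner's distribution for length $n$. Independently, draw $\ell$ and the tables uniformly.

(2) Label the strings on the list by $F$, and run the circuit on these labels.

(3) Accept iff the output is a $k^c$-term DNF that agrees with $F$ on $S_n$.

If $\varphi$ is unsatisfiable, then by Lemmas 5 and 6 we accept with probability at most $1/4$.

Let $\varphi$ be satisfiable, and let $f$ be the formula of Lemma 4. It depends on $\ell$ and the tables, but not on the learner's list and circuit. For $x\in S_n$ the set $Y(x)$ lies on one line, so $f=F$ on $S_n$. If the list were labeled by $f$, step (3) would therefore accept with probability at least $2/3$.

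The labels by $f$ and by $F$ can differ only if some $x$ on the list fits $\ell$ while $Y(x)$ is not thin. The list is independent of $\ell$. By Lemma 3(i), this event has probability at most
$$n^aq^{-M}=q^{a(2D+4)-D^2}=q^{-4a-16}.$$
So we accept with probability greater than $1/2$.

The distribution of the choices in step (1) depends only on $N$. Repeat the algorithm $O(N)$ times independently, and accept iff at least $3/8$ of the runs accept. With enough repetitions, the error probability is smaller than the reciprocal of the number of formulae of length at most $N$. As in [Ad], some fixed outcome of all random choices is then correct for all these formulae. This outcome, together with $u$ and $S_n$, is advice of length polynomial in $N$. With this advice, steps (2) and (3) take polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

**Remark.** The implication in Theorem 1 is an equivalence. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, an oblivious learner can take $S_n$ as its list, and use a polynomial size circuit to find a consistent $k$-term DNF.

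## 4. Learning Under the Universal Distribution

### 4.1. Constant k

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For all positive integers $a,c$ there is a constant $k$ such that no polynomial time algorithm learns monotone $k$-term DNF by $k^c$-term DNF under $\mathbf m$ from at most $n^a$ examples, with $\varepsilon=1/n$ and $\delta=1/3$.*

**Proof.** Take $k$ and $S_n$ from Theorem 1. By Lemma 1, each $x\in S_n$ has $\mathbf m_n(x)=\Omega(n^{-1/2})$, which exceeds $1/n$ for large $n$. So a hypothesis with error at most $1/n$ agrees with the target on all of $S_n$. The algorithm would thus give an oblivious learner as in Theorem 1. □

**Remark.** The proof uses $\mathbf m_n$ only to measure the error. The $n^a$ training examples may come from any source independent of the target. In particular, the lower bound cannot be avoided by sampling from the unconditional $\mathbf m$, from a time bounded version of it, or from a table designed specifically for this class.

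### 4.2. Growing k

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $k(n)$ be a nondecreasing integer function with $1\le k(n)\le n/2$ for $n\ge2$. Monotone $k(n)$-term DNF is polynomially learnable by $k(n)$-term DNF under $\mathbf m$ iff $k(n)$ is bounded.*

**Proof.** The 'if' part is the theorem of Li and Vitányi quoted in Section 1: for every constant $k$, monotone $k$-term DNF is polynomially learnable by monotone $k$-term DNF under $\mathbf m$.

For the 'only if' part, let $k(n)$ be unbounded, and suppose that a polynomial learning algorithm exists. Run it on $2n$ variables with $\varepsilon=n^{-2}$ and $\delta=1/3$. For some integer $a$ and all large $n$, it draws fewer than $n^a$ examples. Let $k_0$ and $S_n$ be given by Theorem 1 for this $a$ and for $c=1$. For large $n$, the number $r=k(2n)-k_0$ satisfies $0\le r\le n$.

We construct an oblivious learner of degree $a$ for monotone $k_0$-term formulae $f$ on $n$ variables. Put
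$$f'(x,x')=f(x)+x'_1+\dots+x'_r,\qquad x,x'\in\{0,1\}^n .$$
This is a monotone $k(2n)$-term DNF. Draw the algorithm's examples from $\mathbf m_{2n}$. Our list consists of their first halves and the string $0^n$. If $f(0^n)=1$, then $f$ is the constant 1, and we output it. Otherwise we label the examples by $f'$, run the algorithm to obtain $H'$, and output $H(x)=H'(x,0^n)$.

Let $\mathbf e_i$ be the $i$th unit vector, and consider the computable set
$$\{(x,0^n):x\in S_n\cup\{0^n\}\}\ \cup\ \{(0^n,\mathbf e_i):i\in[n]\}.$$
It has $O(n)$ elements. By Lemma 1, each has $\mathbf m_{2n}$-probability greater than $\varepsilon$ for large $n$. So with probability at least $2/3$, $H'$ is a $k(2n)$-term DNF that agrees with $f'$ on this set. In that case $H$ agrees with $f$ on $S_n$.

Moreover, for each $i\le r$, some term of $H'$ accepts $(0^n,\mathbf e_i)$ and rejects $(0^n,0^n)$. This term contains $x'_i$, and no other unnegated variable. These $r$ terms are distinct, and they all vanish when $x'=0^n$. So $H$ has at most $k_0$ terms. Theorem 1 now gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

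### 4.3. Learning With More Terms

We show that $k^c$ cannot be replaced by $2^k$ in Theorem 2. Like the algorithms of [V] and [LV], ours detects the variables of a term by changing single bits. The additional observation is that $\mathbf m_n$ has an $\varepsilon$-net, in the sense of [HW], all of whose members have short descriptions. A sample therefore contains not only this net, but also paths leading down from each member to its bitwise product with every other member.

**Lemma 7.** *Let $s\ge\max(n,2)$ be an integer. There is a set $X\subseteq\{0,1\}^n$ of size $O(s^3)$, computed by a fixed program from $O(\log s)$ bits, with the following property. If $G$ and $G'$ are monotone $s$-term DNF, and the set $\{x:G(x)=1,\ G'(x)=0\}$ has $\mathbf m_n$-probability at least $1/s$, then $X$ intersects this set.*

**Proof.** Since $W_n=\Omega(n^{-2})$, there is a dyadic rational $W$ of $O(\log s)$ bits such that
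$$\Big(1-\frac1{2s}\Big)W_n\le W<W_n .$$
Given $n$, $s$ and $W$, approximate $\mathbf m$ from below until the total weight on $\{0,1\}^n$ exceeds $W$. This yields rational weights $\nu(x)\le\mathbf m(x)$ whose total deficit is at most $W_n/(2s)$. A set of $\mathbf m_n$-probability at least $1/s$ has $\nu$-weight at least $W_n/(2s)$. It therefore has probability at least $1/(2s)$ under the normalization $\bar\nu$ of $\nu$.

There are at most $(2^n+1)^{2s}$ sets of the stated form. With positive probability, $O(s^2n)$ draws from $\bar\nu$ hit all those of $\bar\nu$-probability at least $1/(2s)$. The program finds such a hitting set $X$ by exhaustive search. □

**Theorem 4.** *There is an algorithm which, given $k$, learns monotone $k$-term DNF under $\mathbf m$ by monotone DNF with fewer than $2^k$ terms. Its time and number of examples are bounded by one fixed polynomial in $n$, $2^k$, $1/\varepsilon$ and $\log(1/\delta)$.*

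**Proof.** Let $f$ be the target, and put $s=\max(n,\lceil2^{k+2}/\varepsilon\rceil)$. Let $C$ be a sufficiently large constant, depending only on $\mathbf m$. We compare strings bitwise.

**Learning Algorithm.**

(0) Draw $\lceil s^C\log(2/\delta)\rceil$ examples. Let $H$ be the empty sum.

(1) For each positive example $x$, form a monotone term $T_x$. It contains the $i$th variable iff the sample contains a positive example $z\le x$, and also a negative example obtained from $z$ by changing bit $i$ to 0.

(2) Go through the positive examples $x$ in any order. Add $T_x$ to $H$ if $H(x)=0$ and the negative examples accepted by $T_x$ make up at most a fraction $2/s$ of the sample.

(3) Output $H$.

The time bound is clear.

*Claim 1.* Each $T_x$ accepts $x$, and $H$ has fewer than $2^k$ terms.

*Proof.* Let $B(x)$ be the set of terms of $f$ that accept $x$. A variable put into $T_x$ on account of $z$ belongs to every term in $B(z)$, and $\emptyset\ne B(z)\subseteq B(x)$. So every variable of $T_x$ occurs in a term of $B(x)$. Hence $T_x$ accepts every $x'$ with $B(x')=B(x)$. The examples that contribute terms in step (2) therefore have distinct nonempty sets $B(x)$. □

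Take $X$ from Lemma 7. For $x,y\in X$ and $0\le i\le n$, put
$$z^i(x,y)=(x_1y_1,\dots,x_iy_i,\,x_{i+1},\dots,x_n).$$
There are $s^{O(1)}$ such strings. Each is computed by a fixed program from $O(\log s)$ bits, so it has $\mathbf m_n$-probability at least $s^{-O(1)}$. For large $C$, the following two statements hold together with probability at least $1-\delta$; the second follows from Hoeffding's inequality and a union bound.

- Every string $z^i(x,y)$ occurs in the sample.
- For each of the $2^n$ monotone terms $T$, the frequency of the event $\{T=1,\ f=0\}$ in the sample is within $1/s$ of its probability.

Assume that both hold.

*Claim 2.* $H$ accepts every positive $x\in X$.

*Proof.* The string $x=z^0(x,x)$ is in the sample. Let $y\in X$ be negative. The path $z^0(x,y),\dots,z^n(x,y)$ starts at the positive string $x$. It ends at a string below $y$, which is negative by monotonicity. So for some $i$, the string $z^{i-1}(x,y)$ is positive and $z^i(x,y)$ is negative. Then $y_i=0$, and $T_x$ contains the $i$th variable. Thus $T_x$ rejects every negative member of $X$.

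By Lemma 7, the event $\{T_x=1,\ f=0\}$ has probability less than $1/s$, and so has frequency at most $2/s$. When $x$ is reached in step (2), either $H$ accepts it already or $T_x$ is added. □

By Claims 1 and 2 and Lemma 7, the event $\{f=1,\ H=0\}$ has probability less than $1/s$. For each term $T$ of $H$, the event $\{T=1,\ f=0\}$ has probability at most $3/s$. The total error is at most $(1+3\cdot2^k)/s\le\varepsilon$. □

**Corollary.** *Monotone $O(\log n)$-term DNF is polynomially learnable by monotone DNF under $\mathbf m$.*

## 5. Concluding Remarks

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the theorem of Li and Vitányi on monotone $k$-term DNF is optimal in its range of $k$. The obstacle is the restriction on the size of the hypothesis. With $\lceil\log\log n\rceil$ terms, for instance, the class is polynomially learnable under $\mathbf m$ by Theorem 4, but under our assumption it is not properly learnable, by Theorem 3. Since adaptive membership queries do permit proper learning, the same assumption implies that sampling from $\mathbf m$ cannot replace them, already for this class.

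Three quantitative questions remain. Our constant $k$ is an iterated exponential in $a$, so the lower bound on the degree of the sample size grows very slowly with $k$, while the upper bound of [LV] is $k+O(1)$. What is the true degree? For a fixed polynomial number of examples, where between $k^c$ and $2^k$ does the required number of hypothesis terms lie? Finally, our lower bounds use inverse polynomial $\varepsilon$, and we do not know whether they hold for constant $\varepsilon$.

## References

[ABM] H. Abasi, N.H. Bshouty and H. Mazzawi, Non-adaptive learning of a hidden hypergraph, arXiv:1502.04137, 2015.

[Ad] L. Adleman, Two theorems on random polynomial time, Proc. 19th IEEE Symposium on Foundations of Computer Science, 1978.

[ABFKP] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi, The complexity of properly learning simple concept classes, J. Comput. System Sci. 74 (2008).

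[ALMSS] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

[AS] S. Arora and S. Safra, Probabilistic checking of proofs: a new characterization of NP, J. ACM 45 (1998).

[BDS] G. Bary-Weisberg, A. Daniely and S. Shalev-Shwartz, Distribution free learning with local queries, arXiv:1603.03714, 2016.

[B] N.H. Bshouty, Superpolynomial lower bounds for learning monotone classes, arXiv:2301.08486, 2023.

[CB] J. Castro and J.L. Balcázar, Simple PAC learning of simple decision lists, Proc. Algorithmic Learning Theory, 1995.

[CFL] A. Chandra, M. Furst and R. Lipton, Multi-party protocols, Proc. 15th ACM Symposium on Theory of Computing, 1983.

[DDG] F. Denis, C. D'Halluin and R. Gilleron, PAC learning with simple examples, Proc. 13th Symposium on Theoretical Aspects of Computer Science, 1996.

[Fei] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998).

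[Fel] V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, J. Comput. System Sci. 75 (2009).

[HW] D. Haussler and E. Welzl, ε-nets and simplex range queries, Discrete Comput. Geom. 2 (1987).

[KS] S. Khot and R. Saket, Hardness of minimizing and learning DNF expressions, Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008.

[LV] M. Li and P.M.B. Vitányi, Learning simple concepts under simple distributions, SIAM J. Comput. 20 (1991), pp. 911–935.

[LV1] M. Li and P.M.B. Vitányi, Average case complexity under the universal distribution equals worst-case complexity, Inform. Process. Lett. 42 (1992).

[PH] R. Parekh and V. Honavar, Learning DFA from simple examples, Machine Learning 44 (2001).

[PV] L. Pitt and L.G. Valiant, Computational limitations on learning from examples, J. ACM 35 (1988).

[R] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

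[V] L.G. Valiant, A theory of the learnable, Comm. ACM 27 (1984).
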